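# The order needed by a time-delay recurrent neural network for storing a cycle of maximal length

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-delay recurrent neural network with $n$ bipolar neurons and $l$-step feedback cannot store a cycle longer than $2^{nl}$, and the network of the full order $nl$ attains this bound. We ask for the least order $p(n,l)$ with which some cycle of this length can be stored, arbitrary real weights being allowed. We prove that $p(n,l)\le 15$ for all $n$ and $l$, and that $p(n,l)\le 4$ when $l$ is an odd prime. In particular, for every $l$, some binary de Bruijn sequence of span $l$ is generated by the sign of a real polynomial of degree at most 15. We also show that the first order suffices only when $l=1$ or $(n,l)=(1,2)$, and that $p(n,l)=2$ whenever $l\ge2$ and $n\ge108\,l\,4^l$.

*Keywords:* Recurrent neural network; Time delay; Higher order perceptron; De Bruijn sequence; Polynomial threshold function

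## 1. Introduction

A time-delay recurrent neural network (TDRNN) stores a sequence by computing each pattern from the preceding ones. It has three resources: the number $n$ of neurons, the number $l$ of feedback steps, and the order of the neurons, that is, the degree of the polynomials whose signs they output. By the match law of Ma [11], the $l$-step blocks of a stored cycle are all different, so its length is at most $2^{nl}$. Ma also showed that there is no other obstruction at the full order $nl$, where a neuron has $2^{nl}$ weights. Which order is needed to reach the length that the match law permits? A cycle of that length prescribes the entire truth table of every neuron, so one might expect the order to be large. Indeed, for $n=1$ and $l\ge3$, such a cycle is a de Bruijn sequence, and its feedback function always has degree $l-1$ over $\mathbb F_2$ [8].

For $l=1$, the first order is known to suffice [3] (see also [1,13]). For a single first-order neuron with delays, superpolynomial periods have been constructed [5,16]. Such a neuron can even simulate circuits [12], but it uses additional delays as working space, and the simulation does not visit all states. The classical constructions of de Bruijn sequences [6,7] give fast algorithms rather than polynomials of low degree. A sparse primitive polynomial over $\mathbb F_2$ does give a low order, but it is not known whether every degree has a primitive polynomial with a bounded number of terms. To our knowledge, no bound on the required order independent of $n$ and $l$ has been available. Here we prove that order 15 always suffices, and we find the exact order for each fixed $l$ and all sufficiently large $n$.

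Section 2 defines the saturation order and settles the first-order case. Section 3 gives the bound 4 for odd prime delays and the bound 15 in general. Section 4 shows that the saturation order is 2 when $l\ge2$ and $n\ge108\,l\,4^l$. An example is worked out in Section 5, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2. The TDRNN and its saturation order

Let $X(t)=[x_1(t),\ldots,x_n(t)]^{\mathrm T}\in\{-1,1\}^n$ be the output at time $t$. We call $W(t)=[X(t-l),\ldots,X(t-1)]$ the *window*. A TDRNN of order $p$ evolves by

$$x_i(t)=Sgn\big(H_i(W(t))\big),\qquad i=1,\ldots,n, \tag{1}$$

where each $H_i$ is a real polynomial of degree at most $p$, and $Sgn(h)$ is $1$ for $h\ge0$ and $-1$ otherwise. The map $W(t)\mapsto W(t+1)$ is the *window map*. A permutation is called *cyclic* if it has a single cycle.

**Definition 1.** A TDRNN is *saturated* if its window map is a cyclic permutation of the $2^{nl}$ windows. The *saturation order* $p(n,l)$ is the least order of a saturated TDRNN with $n$ neurons and $l$-step feedback.

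Equivalently, a saturated TDRNN stores a cycle of least period $2^{nl}$.

**Theorem 1.** *We have $p(n,l)=1$ if and only if $l=1$ or $(n,l)=(1,2)$.*

**Proof.** For every $n$, there is a network of $n$ linear threshold neurons with one-step feedback and period $2^n$ [3, Theorems 1 and 2]. For $(n,l)=(1,2)$, take $x(t)=-x(t-2)$.

Conversely, consider a saturated first-order TDRNN, and fix $C=[X(t-l+1),\ldots,X(t-1)]$. The window map is injective, so $X(t-l)\mapsto X(t)$ is a bijection of $\{-1,1\}^n$. Hence neuron $i$ outputs $1$ on exactly $2^{n-1}$ values of $X(t-l)$. These form a set $\{X: w_i^{\mathrm T}X\ge\theta_i(C)\}$, where $w_i$ does not depend on $C$. As $C$ varies, the sets are nested and have the same size, so they coincide. Thus $X(t)=G(X(t-l))$ for a fixed bijection $G$.

From the window $[X,\ldots,X]$, only patterns $G^k(X)$ are produced, so $G$ is cyclic. It follows that $X(t+l2^n)=X(t)$, and therefore $2^{nl}\le l2^n$. This leaves only the stated cases. □

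For the upper bounds we write a bipolar value as $x=(-1)^s$ with a bit $s$. This is an affine change of variable and preserves degrees. We use $\oplus$ for addition modulo 2, $[\,\cdot\,]$ for the truth value of a condition, and $|u|$ for the weight (number of ones) of a word. Since $\oplus$ becomes multiplication of bipolar values, a neuron with the rule

$$\text{new bit}=(\text{sum modulo 2 of }k\text{ window bits})\oplus[H<0] \tag{2}$$

has order at most $k+\deg H$, provided that $H$ vanishes at no window.

We also use two elementary facts. Composing a permutation with a transposition of points from two different cycles joins these cycles. Moreover, a permutation is cyclic if some set meets all of its orbits and the first return map to that set is cyclic.

**Lemma 1.** (i) *$p(n,l)\le p(1,nl)$.*

(ii) *If there is a primitive polynomial over $\mathbb F_2$ of degree $N\ge2$ with $m$ terms, then $p(1,N)\le m-1$.*

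**Proof.** (i) Let $x(t)$ be produced by a saturated neuron with $nl$-step feedback, and put $x_i(t)=x(t-(i-1)l)$. The new window consists of $x(t-nl),\ldots,x(t-1)$. Neuron 1 uses the given rule, and neuron $i\ge2$ copies $x_{i-1}(t-l)$.

(ii) The linear register of the polynomial has two cycles, one of which is the zero window. Let $u$ be the window without its oldest bit. Adding $[u=0]$ to the feedback joins the two cycles. If $s$ is one of the $m-2$ bits of $u$ that occur in the linear feedback, then

$$s\oplus[u=0]=\big[\,|u|-Ns-\tfrac12<0\,\big].$$

So Eq. (2) applies with $k=m-2$ and $\deg H=1$. □

## 3. Saturation by TDRNNs of bounded order

Let $\rho$ be the rotation of words, $(\rho y)_j=y_{j+1}$, with indices taken modulo the length. Its orbits are called *necklaces*. The *necklace graph* has the necklaces of length $a$ as vertices. Each word $u\in\{0,1\}^{a-1}$ is an edge, leading *up* from the necklace of $0u$ to that of $1u$. If every necklace except $1^a$ selects one upward edge, the selected edges form a spanning tree.

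For a set $T$ of edges, let $\tau_T$ exchange $0u$ and $1u$ for all $u\in T$. The register

$$y(t)=y(t-a)\oplus[u\in T],\qquad u=(y(t-a+1),\ldots,y(t-1)), \tag{3}$$

has the window map $\rho\tau_T$. We call $u$ the *context* at time $t$. The following is the classical cycle joining method [6,8].

**Lemma 2.** *If $T$ is a spanning tree and $\gcd(r,a)=1$, then $\rho^r\tau_T$ is cyclic.*

**Proof.** The cycles of $\rho^r$ are the necklaces. Compose with the transpositions of $\tau_T$ one at a time. As $T$ is a spanning tree, each joins two different cycles, and one cycle remains. □

We need a spanning tree which a polynomial of low degree can recognize. Mykkeltveit [14] used the argument of a Fourier coefficient to mark a position on a necklace. His test is a conjunction of two linear inequalities. We choose a different frequency, for which the sign of a single product identifies the position, and we then move the mark to a zero of the necklace.

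**Lemma 3.** *Let $a$ be an odd prime. There is a real polynomial $Q$ of degree at most 3, whose only zero on $\{0,1\}^{a-1}$ is $u=0$, such that every necklace except $1^a$ contains exactly one word $0u$ with $Q(u)\le0$.*

**Proof.** The number $\omega=-e^{\mathrm i\pi/a}$ is a primitive $a$th root of unity. For $y\in\{0,1\}^a$ and $k\in\mathbb Z$, define the linear forms

$$z(y)=\sum_{j=0}^{a-1}y_j\omega^j,\qquad h_k(y)=\operatorname{Im}\big(e^{\mathrm i(1-\pi k/a)}z(y)\big). \tag{4}$$

Let $y$ be non-constant. The minimal polynomial of $\omega$ is $1+Z+\cdots+Z^{a-1}$, so $z(y)\ne0$. Also $h_k(y)\neq0$, since otherwise $e^{2\mathrm i}$ would be algebraic, contrary to Lindemann's theorem. We can write $h_k(y)=|z(y)|\sin(\alpha-\pi k/a)$ with $\alpha$ independent of $k$. Hence every list $h_k(y),h_{k+1}(y),\ldots,h_{k+a}(y)$ has exactly one change of sign. Furthermore, $z(\rho y)=\omega^{-1}z(y)$ gives

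$$h_k(\rho^ty)=(-1)^th_{k+t}(y). \tag{5}$$

Now put $y=0u$, so that $y_a=y_0=0$, and define

$$Q(u)=h_0(y)\sum_{k=1}^{a}\varepsilon^k(1-y_k)\,h_k(y). \tag{6}$$

Clearly $Q(0)=0$, which settles the necklace $0^a$. Take $\varepsilon>0$ sufficiently small. Then for every $u\ne0$, the value $Q(u)$ is non-zero and has the sign of $h_0(y)h_k(y)$, where $k$ is the least positive index with $y_k=0$.

Finally, let $y$ be any non-constant word. Let its zeros be at $0\le t_1<\cdots<t_m<a$, and put $t_{m+1}=t_1+a$. The words of its necklace that begin with $0$ are the $m$ distinct words $\rho^{t_i}y=0u_i$. By Eq. (5), $Q(u_i)$ has the sign of $h_{t_i}(y)h_{t_{i+1}}(y)$. There is exactly one change of sign between the indices $t_1$ and $t_1+a$, so exactly one of these products is negative. □

Thus $E=\{u:Q(u)\le0\}$ is a spanning tree.

**Theorem 2.** *If $l$ is an odd prime, then $p(n,l)\le4$ for every $n$.*

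**Proof.** Apply Lemma 3 with $a=l$. Let $u_i$ be the last $l-1$ bits of neuron $i$, and let $w_i$ be the number of ones in the first $i-1$ rows of the window. Consider the network

$$s_i(t)=s_i(t-l)\oplus[\,Q(u_i)-\delta+Mw_i<0\,]. \tag{7}$$

For small $\delta>0$ and large $M$, the polynomial in brackets never vanishes, and it is negative exactly when $u_i\in E$ and $w_i=0$. By Eq. (2), the order is at most 4.

We show by induction that the first $i$ neurons form a saturated network. The case $i=1$ is Lemma 2. If the first $i-1$ neurons are saturated, then $w_i=0$ once in every $r=2^{(i-1)l}$ steps. From one such time to the next, row $i$ is transformed by $\rho^r\tau_E$. This return map is cyclic by Lemma 2, so the first $i$ neurons are saturated. □

Lemma 3 does not extend directly to composite lengths, since $z(y)$ may then vanish. Instead, we use a register of prime length as a clock for the remaining bits.

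**Theorem 3.** *If $b\ge1$ and $a\ge11b$ is a prime, then $p(1,a+b)\le15$.*

We prove this in Appendix A. It yields our main result.

**Theorem 4.** *For all $n,l\ge1$, we have $p(n,l)\le15$.*

**Proof.** By Lemma 1(i), it is enough to bound $p(1,N)$ for $N\ge2$. For each $N\le168$, Stahnke [19] lists a primitive polynomial with at most five terms, and Lemma 1(ii) applies.

Let $N\ge169$. Rohrbach and Weis [18] proved that for every integer $m\ge118$, there is a prime $a$ with $m<a\le14m/13$. Take $m=\lceil11N/12\rceil$. Then

$$\frac{11N}{12}<a<\frac{14}{13}\Big(\frac{11N}{12}+1\Big)\le N .$$

So $b=N-a$ satisfies the conditions of Theorem 3. □

Hence the largest cycle length allowed by the match law is reached with a number of weights polynomial in $nl$.

## 4. Saturation by the second-order TDRNN

A second-order neuron can add two window bits modulo 2. We shall realize a primitive linear recurrence of length $N=nl$ with at most one such addition per neuron, even though its polynomial may have far more than $n$ terms. The polynomials in $Z$ below are over $\mathbb F_2$.

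**Definition 2.** An *$l$-chain* is a list of polynomials $F_0=F_1=1,F_2,\ldots,F_n$ such that at each step $i\ge2$, either $F_i=F_{i-1}$ or

$$F_i=F_{i-1}+Z^dF_j,\qquad\text{where } d\ge0 \text{ and } j=i-1-\lfloor d/l\rfloor\ge1. \tag{8}$$

The next proof adapts the idea of precomputing all short blocks, familiar from addition chains [2]. The added difficulty is that the step $i$ and the shift $d$ dictate which $F_j$ may be used.

**Lemma 4.** *Let $J=4l(4^l+2)$ and $n\ge4J$. If all exponents of $g$ lie in $[2Jl,(n-2J)l]$, there is an $l$-chain with $F_n=1+g$.*

**Proof.** List the polynomials of degree less than $2l$ as $q_k$, $0\le k<4^l$. Put $j_k=4l(k+2)$ and $r=2l+2$. At all steps not mentioned below, nothing is added.

We first build a table. In the steps $j_k-2l<i\le j_k$, add the monomials of $Z^{(j_k-r)l}q_k$, at most one per step. In the steps $j_k<i\le j_k+2l$, add them again. These ranges are disjoint and lie in $(6l,J]$. For each monomial $Z^d$ concerned, $\lfloor d/l\rfloor$ is $j_k-r$ or $j_k-r+1$. The index $j$ in Eq. (8) therefore lies in $[1,4l+1]$, where $F_j=1$, so the steps are allowed. We obtain

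$$F_{j_k}=1+Z^{(j_k-r)l}q_k,\qquad F_J=1.$$

Next, cut $g$ into blocks of length $2l$:

$$g=\sum_{2J<i\le n,\ i\text{ odd}}Z^{(i-1-r)l}\,q_{k(i)} .$$

This is possible because the blocks cover all exponents in $[(2J-r)l,(n-r)l)$. At each odd step $i>2J$, add $Z^{(i-1-j)l}F_j$ with $j=j_{k(i)}$. This contributes the required block and one unwanted monomial $Z^{(i'-2)l}$, where $i'=i+1-j$ is even and $J<i'\le n$.

Finally, at an even step $i'>J$, Eq. (8) allows us to add $Z^{(i'-2)l}F_1=Z^{(i'-2)l}$. We do so if the odd steps produce this unwanted monomial an odd number of times in total. Then $F_n=1+g$. □

**Lemma 5.** *If $K\ge5$ and $N\ge12K$, there is a primitive polynomial $Z^N+g+1$ such that all exponents of $g$ lie in $[K,N-K]$.*

This is a standard application of character sums (cf. [4]), and Appendix B supplies the details.

**Theorem 5.** *If $l\ge2$ and $n\ge108\,l\,4^l$, then $p(n,l)=2$.*

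**Proof.** The lower bound follows from Theorem 1. The hypothesis gives $n\ge24J$, so Lemma 5 applies with $N=nl$ and $K=2Jl$. Take the resulting polynomial $f=Z^N+g+1$ and the chain given by Lemma 4.

Let $Z$ act on binary sequences by $(Zs)(t)=s(t+1)$. Choose $s\ne0$ with $f(Z)s=0$. Its least period is $2^N-1$. Define

$$s_i(t)=(F_i(Z)s)(t-il),\qquad i=1,\ldots,n.$$

Since $F_n(Z)s=Z^Ns$, we have $s_n=s$, and hence $s_1(t)=s_n(t-l)$. For $i\ge2$, either $s_i(t)=s_{i-1}(t-l)$, or Eq. (8) gives

$$s_i(t)=s_{i-1}(t-l)\oplus s_j(t-e),\qquad e=(i-j)l-d\in\{1,\ldots,l\}. \tag{9}$$

These rules define a second-order TDRNN whose window map is linear and has an orbit of length $2^N-1$. Its only other orbit is the zero window.

Compose the window map with the transposition of the zero window and the window whose only 1 is $s_n(t-l)$. The result is cyclic. Only neuron 1 reads $s_n(t-l)$, so only its rule changes. It becomes

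$$s_1(t)=s_n(t-l)\oplus[\,w-\tfrac12<0\,],$$

where $w$ is the number of ones among the other $N-1$ window bits. This rule is also of the second order. □

## 5. A worked example

We illustrate Theorem 2 for $n=1$ and $l=5$. For $u\ne0$, let $k$ be the least positive index of a zero of $y=0u$, with $y_5=0$. By Eq. (6), $u\in E$ exactly when $1+\arg z(y)$, reduced modulo $\pi$, lies in $(0,k\pi/5)$. This gives

$$E=\{0000,\ 0001,\ 1001,\ 1100,\ 1101,\ 1110,\ 1111\}.$$

These seven edges connect the eight necklaces of length 5. Starting from the zero window, Eq. (7) produces the cycle

$$00000110010100111010110111110001,$$

which contains each of the 32 words of length 5 once.

## 6. Conclusion

We have shown that a TDRNN of order at most 15 can always store some cycle of the maximal length $2^{nl}$, and that order 4 suffices when $l$ is an odd prime. For each fixed $l\ge2$ and all sufficiently large $n$, the least order is exactly 2. These results concern specially constructed cycles, and we make no claim about the size of the weights or the speed of learning. We do not know whether $p(n,l)\le2$ for all $n$ and $l$. By Lemma 1(i), it would be enough to prove this for a single neuron.

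## Appendix A. Proof of Theorem 3

Let $N=a+b$, and let $s(t)$ be the bit of the neuron. As in the usual cascade of shift registers [10,15], put

$$y(t)=s(t)\oplus s(t-b),\qquad v(t)=(s(t-b),\ldots,s(t-1))\in\mathbb F_2^b .$$

We call $(y(t-a),\ldots,y(t-1))$ the *clock window*. The windows of $s$ correspond bijectively to the pairs consisting of a clock window and a vector $v$. Index the coordinates of $\mathbb F_2^b$ by $0,\ldots,b-1$ modulo $b$, with unit vectors $e_c$. Then $v(t+1)=\rho(v(t)+y(t)e_0)$, so $\xi(t)=\rho^{-t}v(t)$ satisfies

$$\xi(t+1)=\xi(t)+y(t)\,e_t. \tag{A.1}$$

A single neuron cannot alter $\xi$ without also altering the clock. We shall therefore give the clock detours, each of which flips one coordinate of $\xi$ and lasts a multiple of $b$ steps. A computation on $\xi$ is carried out by taking each detour zero, one or two times.

**(i) A program on $\mathbb F_2^b$.** A *gate* with target $c$ flips $\xi_c$ when $\xi$ belongs to a control set $S$. Here $S$ is either empty or defined by prescribing some, possibly none, of the other coordinates. Let $\sigma_c$ flip $\xi_c$ unconditionally, and put $r=2^a$.

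We claim that there are targets $c_1,\ldots,c_{4b}$ with the following property: for every $d\in\mathbb F_2^b$, there are gates $G_j$ with targets $c_j$ such that

$$\xi\longmapsto\rho^r(\sigma_{c_{4b}}G_{4b})\cdots(\sigma_{c_1}G_1)\,\xi+d \tag{A.2}$$

is cyclic.

For $\eta\in\mathbb F_2$, let $\Theta_\eta$ be the map $\xi_0\mapsto\xi_0+\eta$, $\xi_i\mapsto\xi_i+\xi_0\cdots\xi_{i-1}$ for $i\ge1$. It is performed by $b$ gates with the successive targets $b-1,\ldots,0$. The map $\rho^{-r}$ is a product of at most $b-1$ exchanges of two coordinates, each performed by three gates. After padding with empty gates, we have

$$\rho^{-r}\Theta_\eta=G'_{4b}\cdots G'_1,$$

with targets $c_j$ independent of $\eta$.

Put $\theta_j=\sigma_{c_1}\cdots\sigma_{c_j}$, with $\theta_0$ the identity, and $G_j=\theta_{j-1}G_j'\theta_{j-1}$. This is again a gate with target $c_j$, and $\sigma_{c_j}G_j=\theta_jG_j'\theta_{j-1}$. The product telescopes, and the map (A.2) becomes $\Theta_\eta\xi+d'$, where $d'$ does not depend on $\eta$.

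Choose $\eta=1+d'_0$, so that coordinate 0 alternates. Suppose that coordinates $0,\ldots,i-1$ run through a single cycle of length $2^i$, where $i\ge1$. During that cycle, coordinate $i$ changes by $1+2^id'_i=1$ in $\mathbb F_2$. So coordinates $0,\ldots,i$ also run through a single cycle, and the claim follows by induction.

**(ii) The tree of the clock.** For $1\le j\le4b$, choose $k_j$ such that

$$j<k_j\le j+b,\qquad k_j+(b-1)(a+1)\equiv c_j\pmod b. \tag{A.3}$$

Let $C_j$ be the necklace of length $a$ with ones at $0,j$. For $k_j\le k\le k_j+2b-2$, let $D_{j,k}$ be the necklace with ones at $0,j,k$. The cyclic gaps between the ones of $D_{j,k}$ are

$$j\le4b,\qquad k-j\le3b-2,\qquad a-k\ge4b+2.$$

The last gap is the unique largest one, so the $D_{j,k}$ are all different. So are the $C_j$. Call the remaining necklaces *ordinary*.

In the context at time $t$, we say that $y(t-i)$ has *age* $i$. Let $g_j$ be the context whose only 1 has age $j$, and $g_{j,k}$ the context whose ones have ages $k$ and $k-j$. The edge $g_j$ joins the necklace of weight 1 to $C_j$, and $g_{j,k}$ joins $C_j$ to $D_{j,k}$.

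Every ordinary necklace except $1^a$ selects an upward edge to an ordinary necklace, as follows.

- For weight at least 4, take the edge given by Lemma 3.
- For weight 3 or 0, take any upward edge.
- For weight 2, both gaps exceed $4b$, and the larger is at least $(a+1)/2\ge4b+2$. Split the larger into a gap of 1 and the rest. The new necklace has two gaps exceeding $4b$, so it is ordinary.
- For weight 1, take $g_{4b+1}$.

These edges form a tree on the ordinary necklaces. Adding the edges $g_j$ $(j\le4b)$ and $g_{j,k}$ gives a spanning tree $T$. In $T$, each $D_{j,k}$ is a leaf, and $C_j$ has only the edges just added. For $|u|\ge4$, we have $u\in T$ if and only if $Q(u)<0$.

**(iii) The detours.** By Lemma 2, the register (3) runs through all clock windows in one cycle. Suppose that its window at time $j\le4b$ is $0g_j$. It emits 1 and enters $C_j$. At time $k_j$ it emits an additional 1 and enters $D_{j,k_j}$. After $a$ further steps it drops this 1 and returns to $C_j$. One step later it enters the next leaf, and so on.

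After visiting all $2b-1$ leaves, it reaches the window $1g_j$ at time $j+2ab$. The next window is $0g_{j+1}$. We call the passage from $0g_j$ to $1g_j$ the $j$th *detour*. During it, ones are emitted exactly at the times

$$j+ia\ \ (0\le i<2b),\qquad ia\ \ (1\le i\le2b),\qquad k_j+i(a+1)\ \ (0\le i\le2b-2).$$

In each list, the terms with indices $i$ and $i+b$ are congruent modulo $b$, and their effects in Eq. (A.1) cancel. Only the term $i=b-1$ of the third list remains. By Eq. (A.3), the detour acts on $\xi$ as $\sigma_{c_j}$. Its duration $2ab$ is a multiple of $b$.

**(iv) The feedback rule.** Let $G_j$ be gates with targets $c_j$ and control sets $S_j$, to be fixed below. Put $S_j^0=\{\xi\in S_j:\xi_{c_j}=0\}$. We use the rule

$$y(t)=y(t-a)\oplus\beta(u,v),$$

where $\beta(u,v)=[u\in T]$, except that $\beta(g_j,v)=0$ if $j\le4b$ and $\rho^{-j}v\in S_j^0$. In terms of $s$, it reads

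$$s(t)=s(t-N)\oplus s(t-a)\oplus s(t-b)\oplus\beta(u,v). \tag{A.4}$$

Neither $u$ nor $v$ involves $s(t-N)$, so the window map is a permutation.

Suppose that the clock window is $0g_j$ at a time congruent to $j$ modulo $b$, so that $\xi=\rho^{-j}v$. There are three cases.

- If $\xi\notin S_j$, then also $\sigma_{c_j}\xi\notin S_j$. The detour is taken once.
- If $\xi\in S_j^0$, the clock emits 0 and skips the detour.
- If $\xi\in S_j\setminus S_j^0$, the clock takes the detour and reaches $1g_j$ with $\sigma_{c_j}\xi\in S_j^0$. It then emits 1, repeats the detour, and leaves with the original $\xi$.

In every case, the clock arrives at $0g_{j+1}$ at a time congruent to $j+1$, and $\xi$ has become $\sigma_{c_j}G_j\xi$.

The clock deviates from its cycle only by skipping or repeating a detour. It is never sent back from $1g_j$ twice in succession, because the detour flips $\xi_{c_j}$. Hence every orbit meets the set $\Sigma$ of states with clock window $0g_1$.

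Start in $\Sigma$ at time 1. After reaching $0g_{4b+1}$, the clock returns to $0g_1$ without meeting any of the contexts $g_1,\ldots,g_{4b}$. By Eq. (A.1), this part adds to $\xi$ a vector depending only on $T$. The total return time is congruent to $2^a=r$ modulo $b$, so resetting the time to 1 replaces $\xi$ by $\rho^r\xi$. The first return map to $\Sigma$ therefore has the form (A.2), with $d$ depending on $T$ but not on the control sets. We now choose the gates as in (i) for this $d$. The return map is cyclic, and the neuron is saturated.

**(v) The order.** Any real function on $\{u:|u|\le3\}$ agrees with a polynomial of degree at most 3, whose coefficients can be determined in order of increasing degree. Choose such a polynomial $R$ with the value $0$ at $g_1,\ldots,g_{4b}$, the value $-1$ at the other edges of $T$ of weight at most 3, and the value $1$ at the remaining words of weight at most 3.

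Choose also an affine function $L_j(v)$ with $|L_j|<1/3$, which is positive if $\rho^{-j}v\in S_j^0$ and negative otherwise. A small positive multiple of $\frac12-(\text{number of violated prescriptions})$ will do, or a negative constant if $S_j$ is empty. With $u^{(j)}$ denoting the bit of age $j$, put

$$H(u,v)=M\,(|u|-1)(|u|-2)(|u|-3)\,Q(u)+R(u)+\sum_{j=1}^{4b}u^{(j)}L_j(v). \tag{A.5}$$

For large $M$, the sign of $H$ is that of $Q$ whenever $|u|\ge4$. For $|u|\le3$ the first term vanishes, the case $u=0$ being covered by $Q(0)=0$. At $u=g_j$ with $j\le4b$, we have $H=L_j(v)$. At the other words of weight at most 3, the last sum has absolute value less than 1, so $H$ has the sign of $R$. Thus $H$ never vanishes, and $\beta=[H<0]$.

The polynomial $H$ has total degree at most 6. Each bit of $u$ is a quadratic polynomial in the window of $s$, so $H$ has degree at most 12 in that window. By Eqs. (2) and (A.4), the order is at most $3+12=15$. □

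## Appendix B. Proof of Lemma 5

Let $q=2^N$, and let $\mathrm{Nm}$ be the norm from $\mathbb F_q[Z]$ to $\mathbb F_2[Z]$. Write $A^*=Z^{\deg A}A(1/Z)$. We need a primitive element $\gamma\in\mathbb F_q$ with

$$\mathrm{Nm}(Z+\gamma)\equiv\mathrm{Nm}(1+\gamma Z)\equiv1\pmod{Z^K}, \tag{B.1}$$

for then $\mathrm{Nm}(Z+\gamma)$ is the required polynomial.

Let $U$ be the unit group of $\mathbb F_2[Z]/(Z^K)$, which has order $2^{K-1}$. Take characters $\chi$ of $\mathbb F_q^\times$ and $\psi_1,\psi_2$ of $U$. For monic $A\in\mathbb F_q[Z]$ with $A(0)\neq0$, put

$$\lambda(A)=\chi(A(0))\,\psi_1(\mathrm{Nm}\,A)\,\psi_2(\mathrm{Nm}\,A^*).$$

This function is multiplicative, and it depends only on $A$ modulo $Z^K$ and on the $K-1$ coefficients after the leading one. It is thus a character in the sense of Hayes [9]. For every non-trivial character of this kind, Weil's theorem gives (see [4,17])

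$$\Big|\sum_{\gamma\in\mathbb F_q^\times}\lambda(Z+\gamma)\Big|\le2K\sqrt q. \tag{B.2}$$

Our $\lambda$ is trivial only if $\chi,\psi_1,\psi_2$ are all trivial. Indeed, in large degree we can choose $A(0)$ and the residues of $A/A(0)$ and $A^*$ modulo $Z^K$ independently. Also,

$$\mathrm{Nm}(1+cZ^i)\equiv1+\mathrm{Tr}(c)Z^i\pmod{Z^{i+1}},$$

so the norm maps the residues with constant term 1 onto $U$.

The indicator function of the primitive elements is

$$\frac{\varphi(q-1)}{q-1}\sum_{d\mid q-1}\frac{\mu(d)}{\varphi(d)}\sum_{\operatorname{ord}\chi=d}\chi(\gamma),$$

where $\varphi$ and $\mu$ are the functions of Euler and Möbius. By orthogonality on $U\times U$ and Eq. (B.2), a primitive solution of (B.1) therefore exists if

$$q-1>2^{\nu}\,4^{K-1}\cdot2K\sqrt q, \tag{B.3}$$

where $\nu$ is the number of distinct prime factors of $q-1$. A prime exceeding 16 has fourth root greater than 2, and the six smaller primes have product 30030. Hence

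$$2^\nu\le 64\cdot30030^{-1/4}q^{1/4}<5q^{1/4}.$$

The hypotheses give $q^{1/4}\ge8^K>5K4^K$. So the right side of Eq. (B.3) is less than $q/2$, and the inequality holds. □
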